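# Closed-Form and Hamming-Type Upper Bounds for Deletion Correcting Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $q$-ary code of length $n$ that corrects $s$ deletions, $1\le s<n$, is shown to have at most
$$\frac{q^n-q\sum_{j=0}^{s-1}\binom{n-1}{j}(q-1)^j}{(q-1)^s\binom{n-1}{s}}$$
codewords. For $s=1$ this is the bound of Kulkarni and Kiyavash, and for every $s$ it is at most their multiple-deletion bound. For all fixed $q$ and $s$, deletion correcting codes are further shown to obey the Hamming bound up to a factor exponentially close to one. In particular, a single-deletion correcting code of length $n\ge2$ has size at most $\frac{q^n}{(q-1)n+1}+q\left(\frac{3q+1}{4}\right)^{n-2}$.

These bounds are weights of fractional transversals of the deletion hypergraph. They determine its fractional matching number up to a factor $1+o(1)$ whenever $s=o(n)$, and up to an exponentially small relative error for fixed $s$. Such precision was previously known only for one deletion over the binary alphabet.

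For fixed $s=q$, which includes binary double-deletion codes, we go below the linear programming bound by a relative amount of order $n^{-1/2}$.

## I. Introduction

A *deletion channel* removes symbols from a string and delivers the rest in order, without marking the gaps. An *$s$-deletion correcting code* is a set of $q$-ary strings of length $n$, no two of which have a common subsequence of length $n-s$. We write $\mathcal C^*_{q,s,n}$ for a largest such code.

Consider first $s=1$. Kulkarni and Kiyavash [1, Theorem III.1] proved that
$$|\mathcal C^*_{q,1,n}|\le\frac{q^n-q}{(q-1)(n-1)}.\tag{1}$$
They viewed a code as a matching in a hypergraph and bounded its fractional matching number, which we denote by $\nu^*_{q,s,n}$. For general $s$ they obtained the bound $\sum_{y}1/|D_s(y)|$, where $y$ runs over strings of length $n-s$ and $D_s(y)$ is the set of subsequences left by $s$ deletions from $y$. They left open a closed form for $s\ge2$, and the value of $\nu^*_{q,s,n}$. Put
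$$p=1-\frac1q,\qquad \iota_{q,s,n}=\sum_{j=0}^s\binom nj(q-1)^j,\qquad H_{q,s,n}=\frac{q^n}{\iota_{q,s,n}}.$$
Thus $H_{q,s,n}$ is the Hamming bound for $s$ substitutions.

Our first result extends (1), in closed form, to all $1\le s<n$ (Theorem IV.1):
$$|\mathcal C^*_{q,s,n}|\le B_{q,s,n}:=\frac{q^n-q\,\iota_{q,s-1,n-1}}{(q-1)^s\binom{n-1}{s}}.\tag{2}$$
This expression occurs in [1, Lemma IV.2] as a *lower* estimate for the upper bounds proved there. We show that it bounds the code itself. For $s<pn$ it is within a factor $(1-s/(pn))^{-1}$ of $\nu^*_{q,s,n}$.

Our second result is that, for $n>s$,
$$H_{q,s,n}\le\nu^*_{q,s,n}\le H_{q,s,n}+\begin{cases}q\left(\frac{3q+1}4\right)^{n-2},&s=1,\\[3pt] 2q^{n-s}\exp\left(-\dfrac{p^sn}{23s^2}\right),&s\ge2\end{cases}\tag{3}$$
(Theorems III.1 and IV.3). For fixed $s$ the relative error is exponentially small in $n$, uniformly in $q$. By comparison, (1) exceeds $H_{q,1,n}$ by a relative amount of order $1/n$.

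Our third result concerns fixed $s=q$. As $n\to\infty$ (Theorem V.1),
$$|\mathcal C^*_{q,q,n}|\le H_{q,q,n}\left(1-\frac{1+o(1)}{\sqrt{2\pi(q-1)n}}\right).\tag{4}$$
By (3), no fractional transversal of the deletion hypergraph gives (4).

To our knowledge, (3) and (4) give the best upper bounds for large $n$ for every fixed pair with $s\le q$, except $(q,s)=(2,1)$. For that pair [6] is stronger. For fixed $s>q$ and large $n$, the asymptotic bound of [7] is smaller than ours by a constant factor. In that range our contribution is the finite-length formula (2) and the value of the linear program.

### A. Related work

Levenshtein [2] showed that $|\mathcal C^*_{2,1,n}|\sim2^n/n$. Tenengolts [3] placed $|\mathcal C^*_{q,1,n}|$ between $q^n/(qn)$ and $(1+o(1))q^n/((q-1)n)$. For one binary deletion, the transversal of [1] was improved by Fazeli, Vardy and Yaakobi [4] and by Cullina and Kiyavash [5].

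The closest work to (3) is that of Chee, Vu and Vu [6]. They prove $\nu^*_{2,1,n}\le H_{2,1,n}(1+n(17/20)^n)$, and reduce the base to $0.74104$ by computation. They use *history polynomials*, and Section II-B extends their construction to all $q$ and $s$. Section III is a direct adaptation of their positivity argument. That argument works with intervals of deleted positions and does not apply for $s\ge2$. There we use the induction familiar from polymer models and the local lemma [12].

The proof of (2) is of a different kind. It uses a random deletion process whose total mass is one. That identity is equivalent to a consequence of Björner's formula for the Möbius function of subword order [13]. The new ingredient is a differential inequality for the process.

Cullina and Kiyavash [7] packed balls that mix $s-b$ deletions with $b$ insertions. For fixed $q$ and $s$ they obtained $|\mathcal C^*_{q,s,n}|\le(1+o(1))\,q^b\binom sb^{-1}H_{q,s,n}$, which is a gain only if $s>q$. At $s=q$ the choices $b=0$ and $b=1$ tie. We prove (4) by using these two balls on different parts of the code, with their device of counting well-separated edits.

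Kong, Tamo and Wei [8] treat fixed $n$ with $q\to\infty$. Bounds for a linear number of deletions appear in [9]–[11].

### B. Organization

Section II contains preliminaries. Section III treats one deletion and Section IV treats several. Section V proves (4). Section VI gives numerical comparisons, and Section VII discusses what remains open.

## II. Preliminaries

Let $\mathbb F_q=\{0,\dots,q-1\}$, where $q\ge2$, and let $[a,b]$ denote an interval of integers. The number of runs of a string $x$ is $r(x)$. We set $D_s(x)=\emptyset$ if $x$ has length $|x|<s$. We use the classical fact that every string in $\mathbb F_q^{n-s}$ has exactly $\iota_{q,s,n}$ supersequences of length $n$ (see [1, Section II]).

**Definition II.1.** A set $A$ of positions of $x$ is *legal* if each $x_i$ with $i\in A$ differs from the nearest symbol on its left whose position is outside $A$, whenever such a symbol exists.

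**Lemma II.1.** *Deletion is a bijection from the legal sets of size $s$ onto $D_s(x)$.*

*Proof.* Suppose the positions $i_1<\dots<i_m$ are kept and spell $y$, and put $i_{m+1}=|x|+1$. The deleted set is legal if and only if each $i_j$ is the last occurrence of $y_j$ before $i_{j+1}$. This describes the greedy right-to-left embedding, and every subsequence has exactly one such embedding. ∎

Let $J_m$ be a binomial random variable with parameters $m$ and $p$.

**Lemma II.2.** *For $1\le s<n$ and $1\le r\le n-s$,*
$$\frac{|\{y\in\mathbb F_q^{n-s}:r(y)=r\}|}{\binom{r+s-1}{s}}=\frac{q^n}{(q-1)^s\binom{n-1}s}\Pr[J_{n-1}=r+s-1].$$

*Proof.* The numerator on the left is $q(q-1)^{r-1}\binom{n-s-1}{r-1}$. Now use $\binom{n-s-1}{r-1}\binom{n-1}{s}=\binom{n-1}{r+s-1}\binom{r+s-1}{s}$, as in [1, Lemma IV.2]. ∎

### A. Background on hypergraphs

The deletion hypergraph has vertex set $\mathbb F_q^{n-s}$ and a hyperedge $D_s(x)$ for each $x\in\mathbb F_q^n$. A *fractional matching* gives nonnegative weights to the hyperedges, with total at most one at each vertex. The largest total weight of a fractional matching is $\nu^*_{q,s,n}$. A *fractional transversal* is a function $w\ge0$ on the vertices with $\sum_{y\in D_s(x)}w(y)\ge1$ for every $x$.

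**Lemma II.3.** *Every fractional transversal $w$ satisfies*
$$\max\{|\mathcal C^*_{q,s,n}|,\;H_{q,s,n}\}\le\nu^*_{q,s,n}\le\sum_yw(y).$$

*Proof.* The indicator of a code is a fractional matching, and so is the constant $1/\iota_{q,s,n}$. The second inequality is weak duality. ∎

### B. History polynomials

Fix $s$. Let $c_k(x)$ count the sequences $x=x^0,x^1,\dots,x^k$ with $x^j\in D_s(x^{j-1})$, and put
$$Z_x(t)=\sum_{k\ge0}\frac{(-t)^k}{k!}c_k(x).$$
Since $c_{k+1}(x)=\sum_{y\in D_s(x)}c_k(y)$, we have
$$Z_x(0)=1,\qquad Z_x'(t)=-\sum_{y\in D_s(x)}Z_y(t).\tag{5}$$

**Lemma II.4.** *Suppose $Z_x(t)\ge0$ for all $|x|\le n$ and $0\le t\le T$. Let $v$ be a function on $\mathbb F_q^{n-s}$ with $v(x_{s+1}\cdots x_n)\ge Z_x(T)$ for all $x\in\mathbb F_q^n$. Then $\nu^*_{q,s,n}\le H_{q,s,n}+\sum_yv(y)$.*

*Proof.* Put $w(y)=\int_0^TZ_y(t)\,dt\ge0$. By (5), $\sum_{y\in D_s(x)}w(y)=1-Z_x(T)$, so $w+v$ is a fractional transversal. Summing the same identity over $x$ gives $\iota_{q,s,n}\sum_yw(y)\le q^n$. ∎

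A *family* $\mathcal A$ is a collection of pairwise disjoint $s$-sets of positions of $x$. An ordering of $\mathcal A$ is legal if each set is legal in the string left after deleting the earlier sets. Let $\alpha_x(\mathcal A)$ be the fraction of orderings that are legal, with $\alpha_x(\emptyset)=1$. For a set $\Lambda$ of positions, put
$$Z_x(\Lambda;t)=\sum_{\mathcal A\text{ inside }\Lambda}(-t)^{|\mathcal A|}\alpha_x(\mathcal A).$$
Lemma II.1 gives $Z_x(t)=Z_x([1,|x|];t)$.

Call two sets *adjacent* if one contains some position $i$ and the other contains $i+1$. This divides a family into connected components.

**Lemma II.5.** *(a) $\alpha_x(\mathcal A)$ is the product of $\alpha_x$ over the components of $\mathcal A$. (b) For $i\ge1$, $Z_x([i+1,|x|];t)$ depends only on $t$ and the string $x_i\cdots x_{|x|}$.*

*Proof.* Consider a deleted position and the maximal interval of $\bigcup\mathcal A$ containing it. The symbol with which it is compared lies in this interval or immediately before it. This proves (b). It also shows that the condition at this position depends only on the relative order of the sets meeting the interval, and these sets lie in one component. A uniform ordering induces independent uniform orderings on the components, which proves (a). ∎

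## III. Non-asymptotic upper bounds for single-deletion correcting codes

In this section $s=1$, and we identify a family with a set of positions.

**Theorem III.1.** *For $q\ge2$ and $n\ge2$,*
$$|\mathcal C^*_{q,1,n}|\le\nu^*_{q,1,n}\le\frac{q^n}{(q-1)n+1}+q\left(\frac{3q+1}4\right)^{n-2}.$$

*Proof.* Let $0\le t\le\frac14$ and $|x|=N$. Put $Y_i=Z_x([i+1,N];t)$, so that $Y_N=Y_{N+1}=1$. Group the terms of $Y_i$ by the maximal deleted interval $[i+1,j]$ that starts at $i+1$, which may be empty. By Lemma II.5(a),
$$Y_i=\sum_{j=i}^N(-1)^{j-i}a_j,\qquad a_j=t^{j-i}\,\alpha_x([i+1,j])\,Y_{j+1}.$$

We show by downward induction that $0<\frac12Y_{i+1}\le Y_i\le Y_{i+1}$. This holds for $i=N$. A legal ordering of $[i+1,j+1]$ restricts to a legal ordering of $[i+1,j]$, so $\alpha_x([i+1,j])$ is nonincreasing in $j$. With the induction hypothesis this gives $0\le a_{j+1}\le2t\,a_j\le a_j/2$. The alternating sum therefore lies between $a_i/2$ and $a_i=Y_{i+1}$, as claimed. In particular $Z_x(t)=Y_0>0$.

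Now let $N=n$ and $t=\frac14$. By Lemma II.5(b), $Y_2$ is a function $v(x_2\cdots x_n)$, and $Z_x(\frac14)=Y_0\le Y_2$. Fix an ordering of a set $A\subseteq[3,n]$. It is legal exactly when each $x_i$ with $i\in A$ differs from one specified earlier symbol. For uniform $x$ this has probability $p^{|A|}$. Hence the mean of $v$ is $(1-p/4)^{n-2}$, and
$$\sum_yv(y)=q^{n-1}(1-p/4)^{n-2}=q\left(\tfrac{3q+1}4\right)^{n-2}.$$
Lemmas II.3 and II.4 complete the proof. ∎

## IV. Non-asymptotic upper bounds for multiple-deletion correcting codes

### A. A bound in closed form

We show that $w(y)=\binom{r(y)+s-1}{s}^{-1}$ is a fractional transversal for every $s$.

Fix $t\in[0,1]$ and scan a string from left to right. The *state* is the last symbol kept, or a special symbol $*$ if none has been kept. If the current symbol equals the state, keep it. Otherwise delete it with probability $t$ and keep it with probability $1-t$.

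Start the scan of a string $u$ in state $b$. Let $P_b(u,m)$ be the probability of exactly $m$ deletions, and let $F_b(u,m)$ be the probability of fewer than $m$. Both are polynomials in $t$, defined for all integers $m$. For a symbol $a\ne b$,
$$F_b(bu,m)=F_b(u,m),\qquad F_b(au,m)=tF_b(u,m-1)+(1-t)F_a(u,m),\tag{6}$$
and $P$ satisfies the same recurrences.

From state $*$, the possible deleted sets are exactly the legal sets. A kept symbol contributes a factor $1-t$ exactly when it starts a run of the output. Lemma II.1 therefore gives
$$P_*(x,s)=\sum_{y\in D_s(x)}t^s(1-t)^{r(y)}.\tag{7}$$

The first lemma says that prefixing a symbol makes the number of deletions stochastically larger.

**Lemma IV.1.** *For every state $b$, symbol $a\ne b$, string $u$ and integer $m$,*
$$E(u,m):=F_b(u,m)-tF_b(u,m-1)-(1-t)F_a(u,m)\ge0.$$

*Proof.* We use induction on $|u|$. For the empty string, $E$ equals $t$ if $m=1$ and $0$ otherwise. For $u=cv$, substituting (6) and using $F(v,m)-F(v,m-1)=P(v,m-1)$ gives
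$$E(cv,m)=\begin{cases}tE(v,m-1),&c=a,\\ tE(v,m)+t(1-t)\big(P_a(v,m-1)+P_b(v,m-1)\big),&c=b,\\ tE(v,m-1)+t(1-t)P_c(v,m-1),&c\notin\{a,b\}.\end{cases}$$
Each expression is nonnegative by the induction hypothesis. ∎

**Lemma IV.2.** *For every state $b$, string $u$ and integer $m\ge0$,*
$$-t(1-t)\,\partial_tF_b(u,m)\le m\,P_b(u,m).$$

*Proof.* The left side vanishes if $m=0$ or $u$ is empty. We use induction on $|u|$, and the case $u=bv$ is immediate from (6). Let $u=av$ with $a\ne b$, and let $m\ge1$. Differentiating (6) gives
$$-\partial_tF_b(u,m)=\big[F_a(v,m)-F_b(v,m-1)\big]-t\,\partial_tF_b(v,m-1)-(1-t)\,\partial_tF_a(v,m).$$
By Lemma IV.1,
$$(1-t)\big[F_a(v,m)-F_b(v,m-1)\big]\le F_b(v,m)-F_b(v,m-1)=P_b(v,m-1).$$
Applying the induction hypothesis to the other two terms, we get
$$-t(1-t)\,\partial_tF_b(u,m)\le tP_b(v,m-1)+t(m-1)P_b(v,m-1)+(1-t)mP_a(v,m).$$
The right side equals $mP_b(u,m)$. ∎

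**Theorem IV.1.** *Let $q\ge2$ and $1\le s<n$. Every $x\in\mathbb F_q^n$ satisfies*
$$\sum_{y\in D_s(x)}\binom{r(y)+s-1}{s}^{-1}\ge1.\tag{8}$$
*Consequently $|\mathcal C^*_{q,s,n}|\le\nu^*_{q,s,n}\le B_{q,s,n}$.*

*Proof.* From state $*$, the scan deletes nothing when $t=0$ and everything when $t=1$. So $F_*(x,s)$ takes the values $1$ and $0$ at these endpoints. By Lemma IV.2 and (7),
$$1=\int_0^1-\partial_tF_*(x,s)\,dt\le\sum_{y\in D_s(x)}s\int_0^1t^{s-1}(1-t)^{r(y)-1}\,dt=\sum_{y\in D_s(x)}\frac{s!\,(r(y)-1)!}{(r(y)+s-1)!}.$$
This is (8). By Lemma II.2, the weight of this transversal is
$$\frac{q^n\Pr[J_{n-1}\ge s]}{(q-1)^s\binom{n-1}s}=B_{q,s,n}.$$
Now apply Lemma II.3. ∎

Levenshtein's inequality $|D_s(y)|\le\binom{r(y)+s-1}{s}$ (see [1, Section IV]) shows that our transversal is pointwise at most the transversal $1/|D_s(y)|$ of [1]. Since (8) holds string by string, it also covers constrained sources. A code inside $S\subseteq\mathbb F_q^n$ has size at most the sum of $\binom{r(y)+s-1}{s}^{-1}$ over $y\in\bigcup_{x\in S}D_s(x)$.

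**Corollary IV.2.** *If $1\le s<pn$, then*
$$H_{q,s,n}\le\nu^*_{q,s,n}\le B_{q,s,n}\le\frac{H_{q,s,n}}{1-s/(pn)}.$$

*Proof.* Each term of $\iota_{q,s,n}$ before the last is at most $\theta=\frac{s}{(q-1)(n-s)}<1$ times the next. Hence
$$\frac{B_{q,s,n}}{H_{q,s,n}}\le\frac{\iota_{q,s,n}}{(q-1)^s\binom{n-1}s}\le\frac n{n-s}\cdot\frac1{1-\theta}=\frac1{1-s/(pn)}.\qquad∎$$

### B. The Hamming bound

Let $n>s\ge2$, and put
$$\eta=\frac1{6s},\qquad M=\binom{n-1}{s-1},\qquad T=\frac1{15sM}.$$

**Lemma IV.3.** *Let $|x|\le n$ and $0\le t\le T$. For every set $\Lambda$ of positions, $Z_x(\Lambda;t)>0$, and for every $i\in\Lambda$,*
$$1-\eta\le\frac{Z_x(\Lambda;t)}{Z_x(\Lambda\setminus\{i\};t)}\le1+\eta.$$

*Proof.* Put $u=t(1-\eta)^{-3s}$. We first show that, for each position $i$,
$$\sum_{\mathcal B\text{ connected, covering }i}u^{|\mathcal B|}\le\eta.\tag{9}$$
Let $S_k$ be the maximum over $i$ of this sum restricted to $|\mathcal B|\le k$, so that $S_0=0$. There are at most $M$ choices for the set $A\in\mathcal B$ containing $i$. Each component of $\mathcal B\setminus\{A\}$ covers one of the at most $2s$ positions next to $A$, and different components cover different positions. Thus $S_k\le uM(1+S_{k-1})^{2s}$. Since $(1-\eta)^s\ge5/6$,
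$$uM(1+\eta)^{2s}\le\frac{(6/5)^3e^{1/3}}{15s}<\eta.$$
So $S_k\le\eta$ for all $k$, which proves (9).

Now use induction on $|\Lambda|$, starting from $Z_x(\emptyset;t)=1$. Let $N(\mathcal B)$ be the set of positions within distance one of $\bigcup\mathcal B$. Separating the component that covers $i$, Lemma II.5(a) gives
$$Z_x(\Lambda;t)-Z_x(\Lambda\setminus\{i\};t)=\sum_{\mathcal B}(-t)^{|\mathcal B|}\alpha_x(\mathcal B)\,Z_x(\Lambda\setminus N(\mathcal B);t).$$
Here $\mathcal B$ runs over the connected families inside $\Lambda$ that cover $i$. Since $|N(\mathcal B)|\le3s|\mathcal B|$, the induction hypothesis gives
$$0<Z_x(\Lambda\setminus N(\mathcal B);t)\le(1-\eta)^{-3s|\mathcal B|}Z_x(\Lambda\setminus\{i\};t).$$
By (9), the sum has absolute value at most $\eta Z_x(\Lambda\setminus\{i\};t)$. ∎

**Theorem IV.3.** *For $q\ge2$ and $n>s\ge2$,*
$$|\mathcal C^*_{q,s,n}|\le\nu^*_{q,s,n}\le H_{q,s,n}+2q^{n-s}\exp\left(-\frac{p^sn}{23s^2}\right).$$

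*Proof.* Write $x=x_1\cdots x_sy$ and let $0\le t\le T$. By Lemma II.5(b),
$$V_y(t):=Z_y([2,n-s];t)=Z_x([s+2,n];t).$$
We have $(s+1)\eta\le\frac14$ and $\eta\le\frac1{12}$. Lemma IV.3 therefore gives
$$\tfrac34V_y\le Z_x\le e^{1/4}V_y,\qquad Z_y\ge\tfrac{11}{12}V_y.\tag{10}$$
In particular $Z_x\le\frac32Z_y$. Let $G(t)=\sum_{x\in\mathbb F_q^n}Z_x(t)$. By (5),
$$G'(t)=-\iota_{q,s,n}\sum_{y\in\mathbb F_q^{n-s}}Z_y(t)\le-\frac{2\iota_{q,s,n}}{3q^s}\,G(t).$$
Also $T\iota_{q,s,n}q^{-s}\ge Tp^s\binom ns=p^sn/(15s^2)$. Hence $G(T)\le q^n\exp(-p^sn/(23s^2))$.

Apply Lemma II.4 with $v(y)=e^{1/4}V_y(T)$. By (10), its hypothesis holds, and
$$\sum_yv(y)\le\tfrac43e^{1/4}q^{-s}G(T)\le2q^{-s}G(T).\qquad∎$$

Since $\iota_{q,s,n}\le q^s\binom ns$ and $p\ge\frac12$, the relative error is at most $2\binom ns\exp(-n/(23s^22^s))$ for every alphabet.

### C. The asymptotic rate function

Let $R_q(\tau)=\limsup_n\frac1n\log_q|\mathcal C^*_{q,\lfloor\tau n\rfloor,n}|$, and let $h_q$ be the $q$-ary entropy function. Corollary IV.2 gives $R_q(\tau)\le1-h_q(\tau)$ for $0<\tau<p$. It also shows that no fractional transversal of the deletion hypergraph yields a smaller exponent. Unlike the rate bound of [1], this one is decreasing and tends to zero at $\tau=p$. It is smaller than Yasunaga's bound $(1-h_q(\tau))/(1-\tau)$ [9]. For $q=2$ and $\tau\to0$, the estimate $1-h_2(\tau)+o(\tau)$ appears in [11].

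## V. Bounds below the fractional matching number

Let $Q(x)$ be the set of strings obtained from $x$ by $s-1$ deletions and one insertion. The sets $Q(x)$ of distinct codewords are disjoint. Indeed, deleting the inserted symbols from a common element would leave a common subsequence of length at least $n-s$.

When $s=q$, the sets $Q(x)$ give the better packing for strings with more than about $pn$ runs, and the sets $D_s(x)$ give the better packing for the others.

**Theorem V.1.** *For fixed $q\ge2$, inequality (4) holds as $n\to\infty$. In particular,*
$$|\mathcal C^*_{2,2,n}|\le\frac{2^{n+1}}{n^2}\left(1-\frac{1+o(1)}{\sqrt{2\pi n}}\right).$$

*Proof.* Let $s=q$ and $L=\lceil\log^2n\rceil$. Implied constants depend only on $q$.

*Typical strings.* A *deletion edit at $i$* deletes $x_i$, where $i$ is the first position of a run. An *insertion edit at $i$* inserts, after $x_i$, a symbol different from $x_i$. There are $r(x)$ deletion edits and $(q-1)n$ insertion edits. Distinct edits give distinct strings, by Lemma II.1 applied to $x$ or to the lengthened string.

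Let $\rho(x)=\sum_{y\in D_1(x)}(r(x)-r(y))$. An interior position $i$ contributes $2$ to this sum if $x_{i-1}=x_{i+1}\ne x_i$. It contributes $1$ if the three symbols are distinct, and $0$ otherwise. For uniform $x$, both $r(x)$ and $\rho(x)$ therefore have mean $pn+O(1)$. Call $x$ *typical* if:

1. neither $x_j=x_{j+1}$ nor $x_j=x_{j+2}$ holds for $L$ consecutive values of $j$;
2. both $r(x)$ and $\rho(x)$ are within $n^{2/3}$ of $pn$.

By a union bound and the bounded differences inequality, only $q^nn^{-\omega(1)}$ strings are not typical.

Let $x$ be typical. A uniform deletion edit changes the number of runs by $-\rho(x)/r(x)=-1+O(n^{-1/3})$ on average. The changes caused by all insertion edits sum to $2(q-1)(n-r(x))+(q-2)r(x)+O(1)$, so their average is $1+O(n^{-1/3})$.

*Separated edits.* A *script* is a set of $s$ edits whose positions are at most $n-5L$ and pairwise at least $5L$ apart. We claim that distinct scripts give distinct strings.

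Suppose two scripts give the same string. Discard their common initial edits, and let $e\ne e'$ be the first remaining edits, at positions $i\le i'$. Let $x^e$ and $x^{e'}$ be the results of applying these edits alone. They agree in their first $i+5L-2$ places. For $j\ge i+2$, the $j$th symbol of $x^e$ is $x_{j+1}$ if $e$ is a deletion and $x_{j-1}$ if $e$ is an insertion. The same holds for $e'$ when $j\ge i'+2$. There are three cases.

- If $i'\ge i+2L$, the places $i+2\le j<i+2L$ give equalities of consecutive symbols of $x$, contrary to condition 1.
- If $i'<i+2L$ and the edits are of different kinds, then $x_{j-1}=x_{j+1}$ for $i+2L<j\le i+5L-2$, again contrary to condition 1.
- If $i'<i+2L$ and the edits are of the same kind, then $x^e$ and $x^{e'}$ also agree in all places $j\ge i'+2$. So they are equal, contrary to $e\ne e'$.

This proves the claim.

Independently chosen uniform edits form a script with probability $1-O(L/n)$, and the changes in the number of runs within a script add. Writing $r=r(x)$, we obtain two facts.

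- Scripts of $s$ deletions give $(1-O(L/n))\,r^s/s!$ elements $y$ of $D_s(x)$. Over these, $r(y)+s-r$ is bounded and has mean $O(n^{-1/3})$.
- Scripts of $s-1$ deletions and one insertion give $(1-O(L/n))(q-1)n\,r^{s-1}/(s-1)!$ elements $z$ of $Q(x)$. Over these, $r(z)+s-2-r$ is bounded and has mean $O(n^{-1/3})$.

*Weights.* Fix a smooth nonincreasing function $\psi_0$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$. Put $\psi(u)=\psi_0((u-pn)/n^{1/3})$. For $y\in\mathbb F_q^{n-s}$ and $z\in\mathbb F_q^{n-s+2}$, define
$$w_0(y)=\frac{\psi(r(y)+s)}{\binom{r(y)+s-1}{s}},\qquad w_1(z)=\frac{1-\psi(r(z)+s-2)}{(q-1)n\binom{r(z)+s-2}{s-1}}.$$
We have $\psi'=O(n^{-1/3})$ and $\psi''=O(n^{-2/3})$. Taylor's theorem and the two facts give, for typical $x$,
$$\sum_{y\in D_s(x)}w_0(y)\ge\psi(r)-O(n^{-2/3}),\qquad\sum_{z\in Q(x)}w_1(z)\ge1-\psi(r)-O(n^{-2/3}).$$
Add these inequalities and sum over the typical codewords. By disjointness,
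$$|\mathcal C^*_{q,q,n}|\le(1+O(n^{-2/3}))\Big(\sum_yw_0(y)+\sum_zw_1(z)\Big)+q^nn^{-\omega(1)}.\tag{11}$$

Lemma II.2, applied with parameters $(n,s)$ and $(n+1,s-1)$, gives
$$\sum_yw_0(y)\le\frac{q^n\,\mathbb E\,\psi(J_{n-1}+1)}{(q-1)^s\binom{n-1}s},\qquad\sum_zw_1(z)\le\frac{q^{n+1}\,\mathbb E[1-\psi(J_n)]}{(q-1)^s\,n\binom n{s-1}}.$$
Because $s=q$, both coefficients of the expectations equal $H_{q,q,n}(1+O(1/n))$. Realize $J_n$ as $J_{n-1}$ plus an independent Bernoulli variable of mean $p$. The two expectations then sum to
$$1-\frac1q\sum_j\Pr[J_{n-1}=j]\,\big(\psi(j)-\psi(j+1)\big).$$
The differences $\psi(j)-\psi(j+1)$ are nonnegative, sum to one, and vanish unless $|j-pn|\le n^{1/3}+1$. In that range the local limit theorem gives $\Pr[J_{n-1}=j]=(1+o(1))\,q/\sqrt{2\pi(q-1)n}$, uniformly in $j$. Substituting into (11) proves (4). ∎

## VI. Numerical results

Table I compares (2) with the explicit bound $U_{q,s,n}$ of [1, Corollary IV.2]. The last column is a lower limit for any bound obtained from a fractional transversal of the deletion hypergraph.

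**Table I.** Integer parts of the bounds for $q=2$ and $n=20$.

| $s$ | $U_{2,s,20}$ | $B_{2,s,20}$ | $H_{2,s,20}$ |
|---|---|---|---|
| 2 | 9593 | 6131 | 4969 |
| 3 | 4031 | 1081 | 776 |
| 4 | 2535 | 269 | 169 |

Theorem III.1 is strictly stronger than (1) for all $q\ge3$ and $n\ge38$. Subtracting the two bounds shows that it suffices to have
$$p^2n^2(1-p/4)^{n-2}<1-((q-1)n+1)q^{-n}.$$
In this range the left side decreases in both $p$ and $n$, and it is below $0.91$ at $p=\frac23$, $n=38$. The right side exceeds $0.99$.

For example, at $q=4$ and $n=100$, the bound (1) exceeds $H_{4,1,100}$ by about $1.3\%$. Theorem III.1 exceeds it by a relative amount below $1.1\times10^{-7}$. The constants of Theorem IV.3 have not been optimized, and for short strings (2) is the useful bound.

## VII. Discussion

For fixed $q$ and $s$, the linear program of [1] has value $H_{q,s,n}$ up to an exponentially small relative error. For large $n$, the largest code falls short of this value by a constant factor when $s>q$ [7], and by a relative amount of order at least $n^{-1/2}$ when $s=q$.

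We do not know whether codes approach $H_{q,s,n}$ when $s<q$, apart from the binary single-deletion case. In particular, for one deletion and fixed $q\ge3$, the factor $q/(q-1)$ between Tenengolts' construction and the upper bound remains. By (3), no better fractional transversal of the deletion hypergraph can reduce that factor.
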